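\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\zz{\mathbb{Z}}
\def\rr{\mathbb{R}}
\def\eps{\varepsilon}
\def\hphi{\widehat{\phi}}

\title{A short proof and a correction of the remainder estimate
for finite difference wave packets\\[1.5ex]
\large Une preuve courte et une correction de l'estimation du reste
pour les paquets d'ondes en différences finies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the wave packets built by Marica and Zuazua for the finite difference semi-discrete wave equation in $\rr^d$, with mesh size $h$, spectral width $\gamma$ and a non-zero carrier wave number. We give a short proof that replacing the dispersion relation by its quadratic Taylor polynomial causes a relative $L^2$ error $O(th^2\gamma^3)$. This holds for every Schwartz profile and all $h,\gamma,t>0$, with an explicit constant. The proof expands the square of the dispersion relation and needs no frequency cut-off. The constant announced by Marica and Zuazua is a different one. For a fixed profile and small $h\gamma$, we recover it when $d\geq2$ and the group velocity is not zero. In all the remaining cases we show that it is too small for some profiles. It becomes correct, for small $h\gamma$, once the ball in its definition is dilated by a factor depending on the profile and on the wave number.

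\medskip
\noindent\textbf{Résumé.}
Nous considérons les paquets d'ondes construits par Marica et Zuazua pour l'équation des ondes semi-discrète, de pas $h$, de largeur spectrale $\gamma$ et de nombre d'onde porteur non nul. Nous démontrons brièvement que, pour tout profil de Schwartz, l'approximation quadratique de la relation de dispersion produit une erreur relative $O(th^2\gamma^3)$ dans $L^2$, avec une constante explicite. À profil fixé et pour $h\gamma$ petit, nous retrouvons la constante annoncée par ces auteurs si $d\geq2$ et si la vitesse de groupe est non nulle. Dans les autres cas, elle est trop petite pour certains profils, et nous la corrigeons.
\end{abstract}

\section*{Version française abrégée}

Le résultat principal de \cite{MZ}, énoncé sans démonstration, compare un paquet d'ondes numérique à celui que l'on obtient en remplaçant la relation de dispersion $\omega$ par son polynôme de Taylor de degré deux en un nombre d'onde non nul. La formule de Taylor ne suffit pas à le justifier, car $\omega$ possède des points coniques et le spectre d'un profil de Schwartz n'est pas borné en général.

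Dans cette Note, nous développons $\omega^2$, qui est un polynôme trigonométrique. Deux identités algébriques donnent alors une majoration cubique du reste dans tout l'espace, et l'identité de Plancherel permet de conclure. Nous déterminons ensuite les cas où la constante de \cite{MZ} convient à chaque profil lorsque $h\gamma$ est assez petit : il faut et il suffit que $d\geq2$ et que la vitesse de groupe soit non nulle. Dans les autres cas, on rétablit l'énoncé en dilatant, d'un facteur qui dépend du profil et du nombre d'onde, la boule qui figure dans cette constante.

\section{Introduction and problem formulation}

Let $T>2$ and let $\phi$ be a finite energy solution of $\partial_t^2\phi-\Delta\phi=0$ in $\rr^d\times(0,T)$. Its energy is bounded by a fixed multiple of $\int_0^T\int_{|x|>1}|\partial_t\phi|^2\,dx\,dt$ (see \cite{Z91}). This observability inequality is dual to an exact controllability property (cf. \cite{Lions}). It reflects the fact that every ray leaves the unit ball before time $T$ (cf. \cite{BLR}).

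On the grid $x_{\mathbf j}=h\mathbf j$, $\mathbf j\in\zz^d$, the finite difference semi-discretization of the equation reads
\begin{equation}\label{scheme}
\partial_t^2\phi_{\mathbf j}=\frac1{h^2}\sum_{k=1}^d
(\phi_{\mathbf j+\mathbf e_k}-2\phi_{\mathbf j}+\phi_{\mathbf j-\mathbf e_k}),
\end{equation}
the $\mathbf e_k$ being the coordinate vectors. Its dispersion relation is
\[
\omega_{d,h}(\xi)=\frac2h\Big(\sum_{k=1}^d\sin^2\frac{h\xi_k}2\Big)^{1/2}.
\]
In $\Pi_h^d=[-\pi/h,\pi/h]^d$, the group velocity $\nabla\omega_{d,h}$ (cf. \cite{Tref}) vanishes exactly at the non-zero points of $\{0,\pm\pi/h\}^d$. Slow numerical waves therefore exist, and observability is not uniform as $h\to0$ (see \cite{Z05,EZ}). Marica and Zuazua \cite{MZ} realized such waves as explicit packets. Later constructions include Gaussian beams for (\ref{scheme}) in \cite{BZ} and Gevrey packets for fully discrete schemes in \cite{LW}.

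The main result of \cite{MZ}, Theorem 2.1 there, bounds the error made in a packet when the dispersion relation is replaced by its quadratic Taylor polynomial. It is stated without proof, and is motivated by Taylor's bound on the remainder in a small ball. An analogous estimate appears in \cite{MZ2} for the semi-discrete Schrödinger equation, whose symbol is smooth with bounded derivatives. For waves, Taylor's bound is not enough. A Schwartz profile has frequencies outside every ball, and the ball cannot be enlarged at will because $\omega_{d,h}$ has conical points. When a dispersion relation is smooth only near the carrier, the usual remedy is to cut off the frequencies, use its derivatives in the inner zone and estimate the outer zone separately; see \cite{DR} for this method in a nonlinear periodic setting.

This Note has two aims. The first is to prove the estimate without splitting the frequencies and without estimating third derivatives of a square root. We apply Taylor's formula only to the trigonometric polynomial $\omega_{d,h}^2$, and return to $\omega_{d,h}$ by a difference of squares. The second is to settle the constant printed in \cite{MZ}. With that constant the theorem is false in some cases. We identify and correct these cases, and prove the printed inequality in the others under the standing assumption $h\gamma\ll1$ of \cite{MZ}.

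The reduction to a bound on the symbol by Plancherel's identity is standard and is implicit in \cite{MZ}. Rationalizing a square root is a classical device, and second order remainder bounds for conical dispersion relations can be found in the appendix of \cite{HLTT}. The asymptotic expansion in Theorem 2.2 of \cite{MZ} is a separate statement, which we do not discuss.

\section{Statement of the main result}

Fix $\eta_0=(\theta_1,\dots,\theta_d)\in\Pi_1^d\setminus\{0\}$ and set $\omega(\eta)=\omega_{d,1}(\eta_0+\eta)$ for $\eta\in\rr^d$. This function is smooth for $|\eta|<|\eta_0|$. Let
\[
a=\omega(0)>0,\qquad \ell(\eta)=\nabla\omega(0)\cdot\eta,\qquad
D(\eta)=\sum_{|\alpha|=2}\frac{\partial^\alpha\omega(0)}{\alpha!}\eta^\alpha ,
\]
and define $R$ on all of $\rr^d$ by $\omega=a+\ell+D+R$. For a non-zero profile $\hphi\in\mathcal S(\rr^d)$ and $h,\gamma>0$, the packet of \cite{MZ} and its approximation are
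\begin{align*}
u(x,t)&=\frac1{(2\pi)^d}\int_{\rr^d}\Big(\frac{2\pi}\gamma\Big)^{d/2}
\hphi\Big(\frac\xi\gamma\Big)\,e^{it\omega(h\xi)/h}\,e^{i\xi\cdot x}\,d\xi,\\
v(x,t)&=\frac1{(2\pi)^d}\int_{\rr^d}\Big(\frac{2\pi}\gamma\Big)^{d/2}
\hphi\Big(\frac\xi\gamma\Big)\,e^{it(\ell+D)(h\xi)/h}\,e^{i\xi\cdot x}\,d\xi .
\end{align*}
The remainder is $v^R=e^{-ita/h}u-v$. Writing $\|\cdot\|$ for the norm of $L^2(\rr^d)$, we ask for which numbers $A\geq0$ one has
\begin{equation}\label{main}
\frac{\|v^R(\cdot,t)\|^2}{\|u(\cdot,t)\|^2}\leq
A^2\,\frac{\big\||\cdot|^3\hphi\big\|^2}{\|\hphi\|^2}\;h^4\gamma^6t^2 .
\end{equation}
In \cite{MZ}, where $\gamma\gg1$ and $h\gamma\ll1$, this is stated with $A=M(h\gamma)$, where
\[
M(\rho)=\sum_{|\alpha|=3}\frac1{\alpha!}\max_{|\eta|\leq\rho}|\partial^\alpha\omega(\eta)|,
\qquad 0\leq\rho<|\eta_0| .
\]

\begin{theorem}\label{thm}
Let $d\geq1$, $\eta_0\in\Pi_1^d\setminus\{0\}$ and $\hphi\in\mathcal S(\rr^d)\setminus\{0\}$.
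\begin{enumerate}
\item[(i)] For all $h,\gamma,t>0$, estimate (\ref{main}) holds with $A=K:=\dfrac1{6a}+\dfrac1{a^2}$.
\item[(ii)] There exist $\kappa\geq1$ and $\eps_0\in(0,|\eta_0|/\kappa)$, depending only on $\eta_0$ and $\hphi$, such that (\ref{main}) holds with $A=M(\kappa h\gamma)$ for all $t>0$ whenever $h\gamma\leq\eps_0$. One can take $\kappa=1$ if $d\geq2$ and $\nabla\omega(0)\neq0$. One can also take $\kappa=1$, for any $d$ and $\eta_0$, if $\hphi$ is supported in the closed unit ball.
\end{enumerate}
\end{theorem}

By (i), $u\sim e^{ita/h}v$ on bounded time intervals as soon as $\gamma h^{2/3}\ll1$, which is the conclusion drawn in \cite{MZ}. Part (ii) with $\kappa=1$ is the inequality printed there. If $\nabla\omega(0)=0$, then $\omega$ is even and $M(\kappa h\gamma)=O(h\gamma)$. Thus (ii) also retains the better relative error $O(th^3\gamma^4)$ that the printed constant predicts at zero group velocity.

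The next result shows that $\kappa$ cannot be dispensed with in any of the remaining cases, even at the scale $\gamma=h^{-1/2}$ singled out in \cite{MZ}.

\begin{proposition}\label{prop}
Let $\eta_0\in\Pi_1^d\setminus\{0\}$, and assume that $d=1$ or $\nabla\omega(0)=0$. There is a non-zero $\hphi\in C_c^\infty(\rr^d)$ such that, for $\gamma=h^{-1/2}$ and each fixed $t>0$, estimate (\ref{main}) with $A=M(h\gamma)$ fails for all sufficiently small $h$.
\end{proposition}

\section{Proof of the estimate}

Set $\eps=h\gamma$, so that $\eps^3/h=h^2\gamma^3$.

\begin{proof}[Proof of Theorem \ref{thm}(i)]
Plancherel's identity, the substitution $\xi=\gamma z$ and $|e^{is}-1|\leq|s|$ give
\begin{equation}\label{planch}
\|u(\cdot,t)\|=\|\hphi\|,\qquad
\|v^R(\cdot,t)\|=\big\|(e^{itR(\eps\,\cdot)/h}-1)\hphi\big\|
\leq\frac th\,\|R(\eps\,\cdot)\hphi\| .
\end{equation}
It is therefore enough to show that
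\begin{equation}\label{global}
|R(\eta)|\leq K|\eta|^3\qquad\text{for all }\eta\in\rr^d .
\end{equation}

Put $\delta=\omega-a=\ell+D+R$. Being the length of the vector with components $2\sin\frac{\theta_k+\eta_k}2$, the function $\omega$ is $1$-Lipschitz. Hence $|\delta|\leq|\eta|$ and $|\ell|\leq|\eta|$.

The second and third derivatives of $\omega^2=2\sum_k(1-\cos(\theta_k+\eta_k))$ in any unit direction are bounded by $2$ on $\rr^d$. Its Taylor terms of degree at most two are those of $(a+\ell+D)^2$. So, on all of $\rr^d$,
\[
\omega^2=a^2+2a\ell+r_1=a^2+2a\ell+\ell^2+2aD+r_2,\qquad
|r_1|\leq|\eta|^2,\quad |r_2|\leq\tfrac13|\eta|^3 .
\]
Comparing both expressions with $\omega^2=a^2+2a\delta+\delta^2$, we get
\begin{equation}\label{ident}
2a(\delta-\ell)=r_1-\delta^2,\qquad 2aR=r_2-(\delta+\ell)(\delta-\ell).
\end{equation}
The first identity gives $|\delta-\ell|\leq|\eta|^2/a$. The second then gives $2a|R|\leq(\frac13+\frac2a)|\eta|^3$, which is (\ref{global}).
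\end{proof}

\begin{remark}
The proof only requires $\hphi$ and $|\cdot|^3\hphi$ to lie in $L^2$. It thus applies to the truncated profile $\hphi(z)\chi_{\Pi_1^d}(\eta_0+\eps z)$, whose cut-off is neglected in \cite{MZ}. For this profile, $e^{i\eta_0\cdot\mathbf j}u(x_{\mathbf j},t)$ is exactly the velocity of the solution of (\ref{scheme}) considered there, centered at $x^*=0$. The spectra of $u$ and $v^R$ then lie in a cube of side $2\pi/h$, so their $L^2$ norms equal the grid norms $(h^d\sum_{\mathbf j}|f(x_{\mathbf j})|^2)^{1/2}$.
\end{remark}

\section{Analysis of the constant}

Let $P_3$ and $P_4$ be the homogeneous Taylor terms of degree three and four of $\omega$ at $0$. Then $|P_3(z)|\leq M(0)|z|^3$, and $M(0)=0$ if and only if $P_3\equiv0$. We first check that
\begin{equation}\label{nonzero}
P_3\not\equiv0\ \text{ if $d\geq2$ and $\nabla\omega(0)\neq0$},\qquad
P_4\not\equiv0\ \text{ if $d=1$ or $\nabla\omega(0)=0$}.
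\end{equation}
Set $b_k=\partial_k\omega(0)=a^{-1}\sin\theta_k$ and $c_k=\cos\theta_k$. Expanding the cosines in $\omega^2$ gives
\[
\ell^2+2aD=\sum_kc_k\eta_k^2,\qquad
r_2=-\frac a3\sum_kb_k\eta_k^3-\frac1{12}\sum_kc_k\eta_k^4+O(|\eta|^5).
\]
The cubic part of $(\delta+\ell)(\delta-\ell)$ is $2\ell D$. By (\ref{ident}),
\[
2a^2P_3=\ell^3-\ell\sum_kc_k\eta_k^2-\frac{a^2}3\sum_kb_k\eta_k^3 .
\]
Suppose that $d\geq2$ and, say, $b_1\neq0$. The coefficients of $\eta_1\eta_2^2$ and $\eta_2^3$ above are $b_1(3b_2^2-c_2)$ and $b_2(b_2^2-c_2-a^2/3)$. If both vanished, we would have $c_2=3b_2^2$ and $b_2(2b_2^2+a^2/3)=0$. This means $\sin\theta_2=\cos\theta_2=0$, which is impossible.

If $d=1$, then $\omega''=-\omega/4$ near $0$, so $\omega^{(4)}(0)=a/16\neq0$. If $\nabla\omega(0)=0$, then $P_3\equiv0$, some $c_k$ equals $-1$, and $a^2\geq4$. In that case (\ref{ident}) gives $2aP_4(\mathbf e_k)=\frac1{12}-D(\mathbf e_k)^2=\frac1{12}-\frac1{4a^2}>0$. This proves (\ref{nonzero}).

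\begin{proof}[Proof of Theorem \ref{thm}(ii)]
Let first $\hphi$ be supported in the closed unit ball and $\eps<|\eta_0|$. Taylor's formula gives $|R(\eps z)|\leq M(\eps)\eps^3|z|^3$ on the support, and (\ref{planch}) concludes. This is the argument indicated in \cite{MZ}.

For a general profile, we use that $|R-P_3|\leq K'|\eta|^4$ on $\rr^d$ for some $K'=K'(\eta_0)$. This follows from Taylor's formula when $|\eta|\leq|\eta_0|/2$, and from (\ref{global}) otherwise. By (\ref{planch}), estimate (\ref{main}) holds with $A=A_0+A_1\eps$, where
\[
A_0=\frac{\|P_3\hphi\|}{\||\cdot|^3\hphi\|}\leq M(0),\qquad
A_1=K'\,\frac{\||\cdot|^4\hphi\|}{\||\cdot|^3\hphi\|}.
\]

If $d\geq2$ and $\nabla\omega(0)\neq0$, then $M(0)>0$ by (\ref{nonzero}). Off the coordinate axes, hence almost everywhere,
\[
|P_3(z)|\leq M(0)\max_k|z_k|^3<M(0)|z|^3 .
\]
So $A_0<M(0)$, and $A_0+A_1\eps\leq M(0)\leq M(\eps)$ for small $\eps$.

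Otherwise $P_4\not\equiv0$, so some $\partial^\alpha\omega$ with $|\alpha|=3$ has a non-zero gradient at $0$. Its modulus increases at a positive rate along that gradient or along the opposite vector. Hence there is $m>0$ with $M(\rho)\geq M(0)+m\rho$ for small $\rho$. With $\kappa=\max(1,A_1/m)$, we get $A_0+A_1\eps\leq M(\kappa\eps)$ for small $\eps$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Here $d=1$ or $P_3\equiv0$, so $|P_3(z)|=M(0)|z|^3$ for all $z$. Since $\omega$ is smooth near $0$, there is $m'>0$ with $M(\eps)\leq M(0)+m'\eps$ for small $\eps$.

By (\ref{nonzero}), there is a closed ball on which $P_4\neq0$ and $P_3P_4\geq0$. Indeed, either $P_3\equiv0$, or $d=1$ and $P_3P_4$ is a multiple of $z^7$. Multiplying this ball by a large number, we obtain a closed ball $U$, not containing $0$, on which
\[
P_3P_4\geq0,\qquad |P_4(z)|\geq(m'+1)|z|^3 .
\]
Let $\hphi\neq0$ be smooth and supported in $U$. Fix $t>0$ and take $\gamma=h^{-1/2}$, so that $h=\eps^2$. Uniformly for $z\in U$,
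\[
|R(\eps z)|=\eps^3|P_3(z)|+\eps^4|P_4(z)|+O(\eps^5)
\geq\eps^3|z|^3\big(M(\eps)+\eps+O(\eps^2)\big).
\]
The phase $s=tR(\eps z)/h$ is $O(\eps)$, so $|e^{is}-1|=|s|(1+O(\eps^2))$. For small $h$ it follows that
\[
|e^{is}-1|\geq th^2\gamma^3|z|^3\big(M(\eps)+\eps/2\big)\qquad\text{on }U.
\]
By the equalities in (\ref{planch}), estimate (\ref{main}) fails with $A=M(\eps)$.
\end{proof}

The simplest instance is $d=1$, $\eta_0=\pi$. Near $0$ we then have $\omega(\eta)=2\cos(\eta/2)$, so $R(\eta)=\eta^4/192+O(\eta^6)$ and $M(\eps)=\frac1{24}\sin(\eps/2)$. The ratio of $|R(\eps z)|$ to $M(\eps)\eps^3|z|^3$ tends to $|z|/4$, and every non-zero $\hphi\in C_c^\infty((4,\infty))$ is a counterexample.

\begin{remark}
Even when $d\geq2$ and $\nabla\omega(0)\neq0$, the threshold $\eps_0$ for $\kappa=1$ cannot in general be independent of the profile. At a wave number with zero group velocity, $M(0)=0$ and $R(\eta^*)\neq0$ for some $\eta^*$. By continuity, $|R(\eta^*)|>M(0)|\eta^*|^3$ for all nearby $\eta_0$. For such an $\eta_0$ and any small $\eps$, we still have $|R(\eta^*)|>M(\eps)|\eta^*|^3$. By (\ref{planch}), a profile supported close enough to $\eta^*/\eps$ then violates (\ref{main}) with $A=M(\eps)$ for small $t$. The assumption $h\gamma\ll1$ of \cite{MZ} must therefore be read with the profile fixed, as in (ii). Part (i) has no such restriction.
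\end{remark}

\end{document}
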